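# The Cost of Continuity in Bounded CBF-Safe Control of the Double Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-norm controller of a Control Barrier Function (CBF) can be unbounded on a compact safe set. A natural remedy is to protect only the initial states where the CBF is at least $\varepsilon$. This paper studies how much input that requires for the double integrator with $m$ degrees of freedom. For every CBF of class $C^k$, $k\ge2$, with compact safe set, a possibly discontinuous sampled-data controller of size $O(\varepsilon^{-1-(m-1)/k})$ suffices. An example shows that this is optimal up to a logarithmic factor. Continuous controllers obey no comparable bound. For $m\ge9$, we construct a $C^\infty$ CBF with compact safe set for which they need inputs growing faster than every computable function of $1/\varepsilon$. The same holds for the minimum-norm controller of every modified CBF whose safe set lies between the protected states and the original safe set, although smooth modifications with Lipschitz controllers exist for every $\varepsilon$.

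## I. Introduction

A CBF guarantees that each state on the boundary of the safe set has an input that does not point outward. It says nothing about the size of that input. When the size is unbounded, a designer with limited actuators must give up part of the safe set. The designer may then repair the CBF, look directly for a continuous feedback, or accept a discontinuous one. We show that these options can have very different costs, even for the double integrator.

*Literature Review:* We refer to [2] for background on CBFs. Alyaseen, Atanasov, and Cortés [1] locate the possible discontinuities of the min-norm controller and give first-order tests for its (un)boundedness. They close by asking about continuous safe controllers, about modifying a CBF to respect input limits, and about bounded discontinuous designs. These questions motivate the present work. Further regularity results appear in [3]. The works [4], [5] construct safe sets under input limits, and [6] measures the control authority that a given set demands and uses it to guide repairs. To our knowledge, the worst-case growth of this demand as the repair shrinks has not been determined.

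Known obstructions to continuous safe control concern existence. They include Brockett-type conditions [7], [8] and an example that is not affine in the input [9, Rem. II.5]. Similarly, a continuous motion planner exists only on a contractible space [10]. In our main example continuous controllers do exist, and the obstruction concerns their size.

We borrow two ideas from geometry. Replacing a smooth function by its Taylor polynomials on a grid is Yomdin's method [11]. Deriving non-computable geometric lower bounds from Novikov's theorem on the unrecognizability of spheres [12], [13] is due to Nabutovsky [14]; see also [15].

*Statement of Contributions:* All results concern the double integrator and compact safe sets. Our first contribution is the optimal exponent $1+(m-1)/k$ for the input needed to protect the states with margin $\varepsilon$, when the CBF is $C^k$, $k\ge2$, and the controller need not be continuous (Theorems IV.1 and IV.2). Our second and main contribution is a $C^\infty$ CBF, for each $m\ge9$, for which continuous controllers and repaired CBFs need non-computably large inputs (Theorem V.4). Thus the modifications asked for in [1] admit no general computable input bound, whereas discontinuous designs admit a polynomial one.

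*Notation:* Gradients are row vectors, smooth means $C^\infty$, and $B(r)$ is the closed ball of radius $r$ about the origin. A *disc* in $\mathbb R^d$ is a smooth submanifold diffeomorphic to $B(1)\subset\mathbb R^d$. The smooth step $\sigma$ equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is $\sigma(s)=\big(1+\exp(\frac1s-\frac1{1-s})\big)^{-1}$ on $(0,1)$, where $\sigma'>0$. We set $W(s)\triangleq(|s|-1)\sigma(|s|-1)$. Turing machines are numbered $e=1,2,\dots$, and "$e$ halts" refers to the empty input.

## II. Problem Statement

Consider the double integrator
$$\dot q=v,\qquad \dot v=u,\qquad q,v,u\in\mathbb R^m, \tag{1}$$
with state $x=(q,v)$.

**Definition II.1** (Control Barrier Function). Let $h:\mathbb R^{2m}\to\mathbb R$ be $C^1$, with $\mathcal C\triangleq\{h\ge0\}$ compact and $\nabla h\ne0$ on $\{h=0\}$. Then $h$ is a *CBF* if, for some strictly increasing $\alpha$ with $\alpha(0)=0$, each $x\in\mathcal C$ admits $u$ with
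$$\nabla_qh(x)v+\nabla_vh(x)u+\alpha(h(x))\ge0. \tag{2}$$
The *min-norm controller* $u^*(x)$ is the solution of (2) of least norm.

Let $\mathcal C_\varepsilon\triangleq\{h\ge\varepsilon\}$. An *$\varepsilon$-repair* of $h$ is any CBF $\tilde h$ whose safe set satisfies $\mathcal C_\varepsilon\subseteq\tilde{\mathcal C}\subseteq\mathcal C$. We compare two measures of effort.

**Definition II.2** (Discontinuous and Continuous Input Demand). Let $M_d(\varepsilon)$ be the infimum of all $M$ such that, from each state in $\mathcal C_\varepsilon$, some measurable input with $\|u\|\le M$ keeps (1) in $\mathcal C$ for all $t\ge0$. Let $M_c(\varepsilon)$ be the infimum of all $M$ for which at least one of the following exists:

(a) a continuous feedback $\bar u(t,x)$ with $\|\bar u\|\le M$, all of whose closed-loop solutions from $\mathcal C_\varepsilon$ stay in $\mathcal C$ for $t\in[0,1]$;

(b) an $\varepsilon$-repair whose min-norm controller is bounded by $M$ on $\partial\tilde{\mathcal C}$.

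Both functions are nonincreasing in $\varepsilon$. Option (a) asks for safety during only one time unit, and option (b) does not ask for the min-norm controller to be continuous. These weak requirements make a lower bound on $M_c$ stronger.

**Problem 1.** Determine how fast $M_d(\varepsilon)$ and $M_c(\varepsilon)$ can grow as $\varepsilon\to0^+$. •

## III. Input Demand: Limitations of the Min-Norm Controller

The following family contains the double-integrator example of [1]. Let $\Phi:\mathbb R^m\to[0,\infty)$ be $C^1$ and proper, with $\Phi(0)=0$ and no other critical point, and set
$$h(q,v)=1-\|q\|^2-\Phi(v). \tag{3}$$
The only critical value of $h$ is $1$. Moreover, $\nabla_vh=0$ forces $v=0$, where (2) holds on $\mathcal C$. Hence $h$ is a CBF for every $\alpha$.

**Example III.1** (Superpolynomial Min-Norm Controller). Take $m=1$, $\alpha(r)=r$, and $\Phi(v)=v^2\exp(-1/v^2)$. For small $\varepsilon$, the state with $h=\varepsilon$, $v=2\varepsilon$, and $q>0$ has $q\ge1/2$. There, (2) gives
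$$|u^*|\ge \varepsilon/\Phi'(2\varepsilon),$$
which grows faster than every power of $1/\varepsilon$. •

The next section shows that $M_d(\varepsilon)=O(1/\varepsilon)$ in this example. The size of $u^*$ therefore does not answer Problem 1.

## IV. Optimal Input Bounds for Discontinuous Controllers

We begin with a bound that holds however degenerate the boundary points with $\nabla_vh=0$ are.

**Theorem IV.1** (Polynomial Inputs Suffice). *Let $h\in C^k$, $k\ge2$, be a CBF for (1). Then $M_d(\varepsilon)=O(\varepsilon^{-1-(m-1)/k})$ as $\varepsilon\to0^+$.*

*Proof.* The controller repeats a cycle. It moves the velocity quickly to a local maximizer of the distance to the boundary, and then coasts slightly inward to recover the margin lost on the way.

The signed distance to $\partial\mathcal C$, positive inside, is $C^k$ near $\partial\mathcal C$ [16]. Composing it with a smooth nondecreasing saturation gives a 1-Lipschitz $\rho\in C^k(\mathbb R^{2m})$ with bounded derivatives and $\mathcal C=\{\rho\ge0\}$. For some $r>0$, $\rho$ equals the signed distance wherever $|\rho|<r$. There, $\nabla\rho$ is the inward unit normal at the nearest boundary point. If $\nabla_v\rho=0$, that point has the same velocity as $x$, so (2) at that point gives
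$$|\rho(x)|<r,\ \ \nabla_v\rho(x)=0\quad\Longrightarrow\quad\|\nabla_q\rho(x)\|=1,\ \ \nabla_q\rho(x)v\ge0. \tag{4}$$
For some $c>0$ and all small $\varepsilon$, $\mathcal C_\varepsilon\subseteq\{\rho\ge c\varepsilon\}$. It therefore suffices to treat states $(q_0,v_0)$ with $\rho\ge\varepsilon$.

Let $v_*$ maximize $\rho(q_0,\cdot)$ on the connected component of $\{\rho(q_0,\cdot)\ge\varepsilon\}$ that contains $v_0$. Then $\nabla_v\rho(q_0,v_*)=0$, since otherwise a short segment along the gradient would stay in the component and increase $\rho$. By Lemma A.1, a path of length at most $\ell=O(\varepsilon^{-(m-1)/k})$ joins $v_0$ to $v_*$ in $\{\rho(q_0,\cdot)\ge\varepsilon/2\}$, where $\ell$ does not depend on the state.

Set $\nu=\nabla_q\rho(q_0,v_*)^T$ if $\rho(q_0,v_*)<r$, and $\nu=0$ otherwise. For a constant $\theta\in(0,1)$ to be chosen, let
$$s=\theta\sqrt\varepsilon,\qquad \tau=\theta^2\sqrt\varepsilon,\qquad M=(\ell+2s)/\tau^2 .$$
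The cycle has three phases:

(i) steer $v$ along the path to $v_*$;

(ii) steer $v$ straight to $v_*+s\nu$ and hold it there for time $\tau$;

(iii) steer $v$ straight back to $v_*$.

All steering uses $\|u\|=M$, so it takes total time at most $\tau^2$. Throughout, $\|v\|\le V\triangleq1+\max_{\mathcal C}\|v\|$.

In phase (i), $\rho\ge\varepsilon/2-V\tau^2\ge0$, provided $V\theta^4\le1/2$. In the other phases, let $t\in[0,\tau]$ be the holding time elapsed so far. Then
$$\|q-q_0-t(v_*+s\nu)\|\le V\tau^2,\qquad\|v-v_*\|\le s.$$
If $\rho(q_0,v_*)\ge r$, this gives $\rho\ge r-2V\tau-s\ge\varepsilon$ for small $\varepsilon$. Otherwise, Taylor's formula at $(q_0,v_*)$ and (4) give
$$\rho(q,v)\ge\varepsilon+st-K\tau^2-K\|v-v_*\|^2,$$
where $K$ depends only on $\rho$ and $V$. Choose $\theta$ so that also $K\theta\le1/2$. Then $\rho\ge\varepsilon(1-K\theta^4-K\theta^2)\ge0$ during these phases. At the end of the cycle,
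$$\rho\ge\varepsilon(1+\theta^3-K\theta^4)\ge\varepsilon .$$
Each cycle lasts at least $\tau$, so repeating it keeps the state in $\mathcal C$ forever. Finally, $M=O(\varepsilon^{-1-(m-1)/k})$. ∎

This controller reads the state once per cycle, and its choice of path may be discontinuous in that state. The next result shows that no controller improves the exponent.

**Theorem IV.2** (The Exponent Is Optimal). *For all integers $m\ge1$ and $k\ge2$, there are a CBF $h\in C^k$ of the form (3) and $c>0$ such that, for all small $\varepsilon$,*
$$M_d(\varepsilon)\ge c\,\frac{\varepsilon^{-1-(m-1)/k}}{\log^{3m}(1/\varepsilon)} .$$

*Proof.* We carve long winding corridors into $\Phi$, which the velocity must follow in order to brake.

*Construction.* Let $g$ be positively homogeneous of degree one, smooth and positive off the origin, with $g\ge v_1$ everywhere and $g=v_1$ on the cone $\Gamma=\{|v_i|<2v_1\text{ for all }i\}$. Interpolating between $v_1$ and $\|v\|$ with a cutoff on the unit sphere gives such a function. Let $\omega:\mathbb R^{m-1}\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)^{m-1}$, with $\omega(0)=1$. If $m=1$, take $\omega=1$.

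For $j\ge1$, set
$$\varepsilon_j=2^{-j},\qquad r_j=\frac1{j(j+1)},\qquad N_j=\frac{2^{j/k}}{j^3}.$$
For each $j$, define $\zeta_1=(v_1-\frac1{j+1})/r_j$ and, for $2\le i\le m$,
$$\zeta_i=v_i/r_j,\qquad\xi_i=\zeta_i-\sin(N_j\zeta_{i-1}).$$
This change of variables is triangular, so $(\zeta_1,\xi)$ are global smooth coordinates. Let
$$\Phi_j=\sigma\Big(\tfrac{3}{r_j}\big(g-\tfrac1{j+1}\big)\Big)-\omega(\xi)\big[\sigma(3\zeta_1)-\sigma(3\zeta_1-2)\big].$$
The support $\mathcal T_j$ of the second term lies in $\Gamma\cap\{\frac1{j+1}\le g\le\frac1j\}$. On $\Gamma$,
$$\Phi_j=(1-\omega(\xi))\,\sigma(3\zeta_1)+\omega(\xi)\,\sigma(3\zeta_1-2). \tag{5}$$
Thus $\Phi_j$ is smooth, takes values in $[0,1]$, vanishes for $g\le\frac1{j+1}$, and equals $1$ for $g\ge\frac1j$. Its $C^k$ norm is $O((N_j/r_j)^k)=O(2^jj^{-k})$. Since $k\ge2$, the series in
$$\Phi=g\exp(-1/g)+4\sum_{j\ge1}\varepsilon_j\Phi_j,\qquad\Phi(0)=0,$$
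converges in $C^k$. Hence $\Phi$ is a proper $C^k$ function.

Off the origin and the sets $\mathcal T_j$, $\Phi$ is locally a function of $g$ with positive derivative, and $\nabla g(v)v=g>0$. On $\mathcal T_j$, (5) shows that the derivative of $\Phi$ in $\zeta_1$ at fixed $\xi$ is positive. So the origin is the only critical point, and (3) is a CBF.

*Lower bound.* For large $j$, start from $q=(\sqrt{1-6\varepsilon_j},0,\dots,0)$, $\zeta_1=2/3$, $\xi=0$. There, $\Phi_i=0$ for $i\le j$, $\Phi_i=1$ for $i>j$, and $g\exp(-1/g)\le\varepsilon_j$. Hence $\Phi\le5\varepsilon_j$ and $h\ge\varepsilon_j$.

Suppose an input bounded by $M$ keeps this state in $\mathcal C$. While $\zeta_1\ge1/3$, we have $\dot q_1\ge\frac1{j+1}$. Since $q_1\le1$, $\zeta_1$ first reaches $1/3$ at a time $t_1\le6(j+1)\varepsilon_j$. Let $t_0$ be the last earlier time with $\zeta_1=2/3$. On $[t_0,t_1]$, the inequality $g\ge v_1$ gives $\Phi_j=1-\omega(\xi)$ and $\Phi_i=1$ for $i>j$. Therefore
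$$4\varepsilon_j+4\varepsilon_j(1-\omega(\xi))\le\Phi\le1-q_1^2\le6\varepsilon_j .$$
It follows that $\omega(\xi)>0$, so $|\xi_i|<1/2$ on $[t_0,t_1]$.

Suppose $\zeta_{i-1}$ changes by at least $1/3$ over a subinterval. Then $\sin(N_j\zeta_{i-1})$ passes between $-1$ and $1$ on at least $n=\lfloor N_j/(3\pi)\rfloor-1$ nonoverlapping parts of it. On each part, $\zeta_i$ changes by at least $1$. By induction, the total variation of $\zeta_m$ is at least $n^{m-1}/3$. Thus $Mt_1\ge r_jn^{m-1}/3$, which gives
$$M_d(\varepsilon_j)\ge c'j^{-3m}\varepsilon_j^{-1-(m-1)/k}$$
for some $c'>0$. Monotonicity of $M_d$ extends the bound to all small $\varepsilon$. ∎

For the $C^2$ barrier functions of [1, Thm. V.1], the optimal exponent is therefore $(m+1)/2$.

## V. Non-Computable Input Demand of Continuous Controllers

Theorem IV.1 uses only that the points of a connected set of velocities can be joined by short paths. We now force a continuous controller to contract an entire disc of velocities at once. Some discs admit only contractions with extremely long paths.

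We first reduce both options in Definition II.2 to a single property.

**Lemma V.1** (Continuous Families of Trajectories). *Let $M>M_c(\varepsilon)$ and $\eta\in(0,1)$. There is a continuous map $X=(q,v):[0,1]\times\mathcal C_\varepsilon\to\mathbb R^{2m}$, of class $C^1$ in time, with $X(0,x)=x$ and*
$$\|\dot q-v\|\le\eta,\qquad\|\dot v\|\le M+1,\qquad h(X)\ge-\eta. \tag{6}$$

*Proof.* In case (a), mollify $\bar u$ to obtain smooth feedbacks that are bounded by $M$ and converge locally uniformly to $\bar u$. Suppose each had a trajectory from $\mathcal C_\varepsilon$ reaching $\{h<-\eta\}$ by time $1$. The Arzelà–Ascoli theorem would then give a solution for $\bar u$ that leaves $\mathcal C$. So one of their flows satisfies (6).

In case (b), we use a standard gluing argument, cf. [8]. For $y\in\partial\tilde{\mathcal C}$, let $\nu(y)$ be the inward unit normal and $\tilde u^*(y)$ the min-norm input of the repair. The field
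$$Y_y(q,v)=(v,\tilde u^*(y))+\eta\nu(y)$$
satisfies $\nabla\tilde h\,Y_y>0$ near $y$. Glue these local fields, and the field $(v,0)$ on the interior of $\tilde{\mathcal C}$, with a smooth partition of unity. The result points strictly inward on $\partial\tilde{\mathcal C}$. Its flow preserves $\tilde{\mathcal C}\subseteq\mathcal C$ and satisfies (6). ∎

Fix $d=m-2\ge7$. Lemma A.2 computes from $e$ a polynomial $P_e$ on $\mathbb R^d$, with sublevel sets $\mathcal N_e(c)\triangleq\{P_e\le c\}$. For $c\in[0,1]$, these sets are discs if $e$ halts and are not simply connected otherwise. We use freely that first-order properties, connected components, and triangulations of semialgebraic sets with algebraic coefficients are computable [17].

From a triangulation, compute finitely many semialgebraic loops $\gamma:[0,1]\to\mathcal N_e(0)$ that generate its fundamental group. They also generate that of $\mathcal N_e(1)$, since $P_e$ has no critical value in $[0,1]$. For a positive integer $R$, define
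$$\mathcal E_\gamma=\{(\theta,z_0,\dots,z_R)\mid\theta\in[0,1],\ z_0=\gamma(\theta),\ z_R=0,\ [z_{i-1},z_i]\subseteq\mathcal N_e(1)\text{ for all }i\}.$$
We say that $(e,R)$ *passes* if, for each $\gamma$, there is a tuple $Z$ such that $(0,Z)$ and $(1,Z)$ lie in the same connected component of $\mathcal E_\gamma$.

**Lemma V.2** (A Decidable Contraction Test). *It is decidable whether $(e,R)$ passes. If it passes, then $e$ halts.*

*Proof.* The sets $\mathcal E_\gamma$ are semialgebraic. Once their components are computed, passing is a first-order property. The components are path connected. A path from $(0,Z)$ to $(1,Z)$ is a closed continuous family of polygonal paths in $\mathcal N_e(1)$. These paths end at $0$, and their starting points trace a loop homotopic to $\gamma$. Sliding along them contracts that loop. Hence $\mathcal N_e(1)$ is simply connected, and $e$ halts. ∎

Next we place all the discs inside one function. Set $s_1=1$ and compute positive rationals $s_{e+1}$ with
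$$B(2s_{e+1})\subset\operatorname{int}(s_e\mathcal N_e(0)).$$
In particular, $s_{e+1}<s_e/2$. The function
$$\Psi_e(z)=\sigma(\|z\|/s_{e+1}-1)+20\,\sigma(2P_e(z/s_e))$$
is smooth, vanishes on $B(s_{e+1})$, and has computable bounds on its derivatives. We can therefore compute integers $n_e$, with $n_1\ge10^5$ and $n_{e+1}\ge100n_e$, such that $\varepsilon_e\triangleq1/n_e$ satisfies $\varepsilon_e\|\Psi_e\|_{C^e}\le2^{-e}$. None of these choices requires knowing whether $e$ halts.

**Lemma V.3** (One Function for All Halting Machines). *There is a smooth proper $\Phi:\mathbb R^d\to[0,\infty)$, with $\Phi(0)=0$ and no other critical point, such that for every $e$ that halts:*

*(i) $\Phi\le2\varepsilon_e$ on $s_e\mathcal N_e(0)$;*

*(ii) $\Phi\ge\varepsilon_e$ outside $B(2s_{e+1})$;*

*(iii) $\Phi\ge20\varepsilon_e$ outside $s_e\mathcal N_e(1/2)$.*

*Proof.* The sum $\Phi_0=\sum_{e\text{ halts}}\varepsilon_e\Psi_e$ is smooth and satisfies (ii) and (iii). On $s_e\mathcal N_e(0)$, the earlier terms vanish and $\Psi_e\le1$, so
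$$\Phi_0\le\varepsilon_e+21\varepsilon_e/99\le3\varepsilon_e/2 .$$
It remains to remove critical points and obtain properness by adding small nonnegative terms.

List $B(1)$ and then, for each halting $e$ in increasing order, the discs
$$s_e\mathcal N_e(1/2)\supset s_e\mathcal N_e(0)\supset B(2s_{e+1})\supset B(s_{e+1}).$$
This gives discs $\mathcal D_0,\mathcal D_1,\dots$, each in the interior of the previous one, shrinking to the origin. By the disc theorem [18], each shell $\mathcal D_i\setminus\operatorname{int}(\mathcal D_{i+1})$ is diffeomorphic to $S^{d-1}\times[0,1]$. It therefore carries a smooth function $g_i$ without critical points, equal to $0$ on its inner boundary and $1$ on its outer boundary. On the shells where $\Phi_0$ is not constant, take $g_i$ to be $2P_e(z/s_e)$ or $\|z\|/s_{e+1}-1$, as appropriate. Treat the exterior of $B(1)$ as one more shell, with function $\|z\|-1$.

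Consider the following smooth nonnegative functions:

- $W(\|z\|)$;
- each $\sigma(g_i)$, extended by $0$ inside its shell and $1$ outside;
- for each $i$, the step $\sigma(\frac12+d_i/\eta_i)$, where $d_i$ is the signed distance to $\partial\mathcal D_i$, positive outside.

Choose $\eta_i>0$ so small that these steps are smooth and vary on disjoint collars. Require also that their gradients, where nonzero, make acute angles with the gradients of the adjacent shell functions. This is possible because the gradients are positively parallel on $\partial\mathcal D_i$.

Enumerate all these functions as $U_1,U_2,\dots$. Each vanishes near the origin, and hence on all but finitely many $B(s_e)$. We can thus choose $c_l>0$ with $c_l\|U_l\|_{C^l(B(2))}\le2^{-l}$ and $c_lU_l\le2^{-l-1}\varepsilon_e$ on $B(s_e)$ for every $e$. Then $\Phi=\Phi_0+\sum_lc_lU_l$ is smooth and proper, and satisfies (i)–(iii). Inside a shell, $\nabla\Phi$ has positive inner product with the gradient of the shell function. On $\partial\mathcal D_i$, it is a positive multiple of the gradient of the step there. So $\nabla\Phi\ne0$ off the origin. ∎

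We can now prove the main result.

**Theorem V.4** (Non-Computable Cost of Continuity). *For every $m\ge9$, system (1) has a smooth CBF $h$ with compact safe set such that:*

*(i) $M_d(\varepsilon)=O(\varepsilon^{-1-\delta})$ for every $\delta>0$;*

*(ii) for every $\varepsilon\in(0,1)$, there is a smooth $\varepsilon$-repair whose min-norm controller is locally Lipschitz on its safe set, so $M_c(\varepsilon)<\infty$;*

*(iii) for every computable $\beta:\mathbb N\to\mathbb N$, we have $M_c(1/n)\ge\beta(n)$ for all sufficiently large $n$.*

*Proof.* Write $q=(q_1,q_2,p)$ and $v=(v_1,v_2,z)$, with $p,z\in\mathbb R^d$. Let $b$ be smooth, equal to $3$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Put
$$w=v_2-b(q_2),\qquad\lambda(w)=1+40(1-w^2)^2 .$$
With $\Phi$ from Lemma V.3, define
$$h=1-q_1^2-W(q_2)-\|p\|^2-100v_1^2-W(w)-q_2^2w^2-\lambda(w)\Phi(z). \tag{7}$$
The coordinate $q_1$ sets a small margin that can change only slowly, and $q_2$ acts as a clock. As the clock advances, $|w|$ must decrease. This raises $\lambda(w)$ and forces $z$ into a small ball, at the same time for all the trajectories we consider.

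*Step 1: $h$ is a CBF.* The set $\mathcal C$ is compact because $W$ and $\Phi$ are proper. Suppose $\nabla_vh=0$. Then $v_1=0$ and $z=0$, so $\Phi=0$ and $W'(w)+2q_2^2w=0$. Multiplying the last equation by $w$ gives $|w|\le1$ and $q_2w=0$. Hence
$$h=1-q_1^2-W(q_2)-\|p\|^2,\qquad\nabla_qh=-(2q_1,\,W'(q_2),\,2p^T).$$
If $W'(q_2)\ne0$, then $|q_2|>1$, so $w=0=b(q_2)$ and $v_2=0$. Consequently, wherever $\nabla_vh=0$,
$$\nabla_qh\,v=0,\qquad-\nabla_qh\,q=2q_1^2+q_2W'(q_2)+2\|p\|^2\ge0, \tag{8}$$
and the inequality is strict unless $h=1$. Thus $\nabla h\neq0$ on $\{h=0\}$, and (2) is feasible on $\mathcal C$. Claim (i) follows from Theorem IV.1 with $k$ large.

*Step 2: Repairs exist.* Let $\tilde h(q,v)=h(q,v+\kappa q)-\varepsilon/2$. For small $\kappa>0$, uniform continuity gives $\mathcal C_\varepsilon\subseteq\tilde{\mathcal C}\subseteq\mathcal C$. Where $\nabla_v\tilde h=0$, applying (8) at $(q,v+\kappa q)$ gives
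$$\nabla_q\tilde h\,v=-\kappa\nabla_qh\,q\ge0,$$
with strict inequality if $\tilde h=0$. So $\tilde h$ is a CBF with $\alpha(r)=r$, and (2) holds strictly at every point of $\tilde{\mathcal C}$ where $\nabla_v\tilde h=0$. By [1, Lemma IV.1], its min-norm controller is locally Lipschitz on $\tilde{\mathcal C}$. This proves (ii).

*Step 3: Continuous control contracts the discs.* Compute a positive rational $\delta_e$ smaller than the distance from $\mathcal N_e(1/2)$ to the complement of $\mathcal N_e(1)$. For $M\in\mathbb N$, let
$$R(e,M)=1+\lceil(M+1)/(s_e\delta_e)\rceil .$$
We claim that
$$e\text{ halts and }M>M_c(\varepsilon_e)\quad\Longrightarrow\quad(e,R(e,M))\text{ passes}. \tag{9}$$

Write $\varepsilon=\varepsilon_e\le10^{-5}$, and take $X$ from Lemma V.1 with $\eta=\varepsilon$. Consider the initial states
$$q=(\sqrt{1-3\varepsilon},0,0),\qquad v=(0,4,\zeta),\qquad\zeta\in s_e\mathcal N_e(0).$$
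They have $w=\lambda(w)=1$, so $h=3\varepsilon-\Phi(\zeta)\ge\varepsilon$ by Lemma V.3(i). Along their trajectories, set $E=1-q_1^2+\varepsilon$. Then $E(0)=4\varepsilon$, and (6) and (7) give
$$100v_1^2+W(w)+q_2^2w^2+\lambda(w)\Phi(z)\le E. \tag{10}$$

While $E\le16\varepsilon$, we have $|v_1|\le0.4\sqrt\varepsilon$, and so
$$|\dot E|\le2\sqrt{1+\varepsilon}\,(0.4\sqrt\varepsilon+\varepsilon)\le\sqrt\varepsilon .$$
Hence $E\le16\varepsilon$ on $[0,t_*]$, where $t_*=10\sqrt\varepsilon<1$. Since $\lambda\ge1$, (10) and Lemma V.3(iii) give
$$z(t)\in s_e\mathcal N_e(1/2)\qquad\text{for }t\in[0,t_*]. \tag{11}$$

On this interval, (10) also gives $W(w)<1$, so $|w|<2$. While $|q_2|\le1/2$, we have $v_2=3+w$, and therefore $0.8\le\dot q_2\le6$. Since $6t_*<1/2$, this holds up to time $t_*$, and $q_2(t_*)\ge8\sqrt\varepsilon$. Now (10) yields $w(t_*)^2\le1/4$. Thus $\lambda(w(t_*))>16$ and $\Phi(z(t_*))<\varepsilon$. By Lemma V.3(ii),
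$$z(t_*)\in B(2s_{e+1}). \tag{12}$$

With $R=R(e,M)$, define
$$z_i=\frac1{s_e}\,z\Big(\frac{it_*}{R-1}\Big)\quad(0\le i\le R-1),\qquad z_R=0.$$
By (6), consecutive points among $z_0,\dots,z_{R-1}$ are at most $\delta_e$ apart. By (11), the segments between them lie in $\mathcal N_e(1)$. By (12) and the choice of $s_{e+1}$, so does the last segment. The tuple depends continuously on $\zeta$. Taking $\zeta=s_e\gamma(\theta)$ therefore gives a path in $\mathcal E_\gamma$ with the same tuple at $\theta=0$ and $\theta=1$. This proves (9).

*Step 4: Diagonalization.* We may assume that $\beta$ is nondecreasing. Kleene's recursion theorem with parameters, together with padding [19], gives a computable sequence $e(1)<e(2)<\cdots$ with the following behavior. Machine $e(i)$ computes $M_i=\beta(n_{e(i+1)})$, decides whether $(e(i),R(e(i),M_i))$ passes, and halts exactly when it does not pass.

If this pair passed, Lemma V.2 would imply that $e(i)$ halts, contrary to its definition. So the pair does not pass, and $e(i)$ halts. By (9), $M_c(1/n_{e(i)})\ge M_i$. For $n_{e(i)}\le n\le n_{e(i+1)}$, monotonicity gives
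$$M_c(1/n)\ge M_c(1/n_{e(i)})\ge\beta(n_{e(i+1)})\ge\beta(n).$$
These intervals cover all large $n$, which proves (iii). ∎

**Remark V.5** (Scope of the Obstruction). Step 3 uses only the family (6). The lower bound therefore also covers dynamic controllers whose trajectories depend continuously on the initial state. The function (7) is built from the halting set, and we do not claim that it is analytic or computable. This irregularity alone does not explain the growth, since Theorem IV.1 applies to every smooth CBF, including (7). •

## VI. Conclusions

We have studied the input needed to keep the double integrator in a compact CBF safe set from states with margin $\varepsilon$. Without a continuity requirement, the worst-case demand for $C^k$ barrier functions, $k\ge2$, is $\varepsilon^{-1-(m-1)/k}$ up to a logarithmic factor. With nine or more degrees of freedom, requiring a continuous feedback or a repaired $C^1$ CBF can raise the demand above every computable function. Our results leave open the worst-case continuous demand for $m\le8$ and for polynomial barrier functions, as well as the optimal exponents for underactuated systems.

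## Appendix

This appendix proves the two geometric lemmas used above.

**Lemma A.1** (Short Paths in Superlevel Sets). *Let $\varphi\in C^k(\mathbb R^m)$ have derivatives of order $k$ bounded by $L$, and let $\varepsilon\in(0,1]$. Let $\mathcal S\subseteq B(V)$ be compact and connected, with $\varphi\ge\varepsilon$ on $\mathcal S$. Then any two points of $\mathcal S$ are joined in $\{\varphi\ge\varepsilon/2\}$ by a path of length at most $K\varepsilon^{-(m-1)/k}$, where $K$ depends only on $m,k,L,V$.*

*Proof.* We use the following uniform bound for semialgebraic sets [11, Ch. 4]. There is $K_0=K_0(m,k)$ such that, for every polynomial $P$ of degree less than $k$ and every closed cube $Q$ of side $\delta$, the set $Q\cap\{P\ge0\}$ has at most $K_0$ components. Any two points of a component are joined within it by a path of length at most $K_0\delta$.

Cover $B(V)$ by $O(\delta^{-m})$ cubes of side $\delta=c\varepsilon^{1/k}$. For small $c$, the Taylor polynomial $P_Q$ of degree $k-1$ at the center of $Q$ satisfies $|\varphi-P_Q|\le\varepsilon/4$ on $Q$. The components of the sets $Q\cap\{P_Q\ge3\varepsilon/4\}$ form a finite closed cover of $\mathcal S$, and they lie in $\{\varphi\ge\varepsilon/2\}$. Since $\mathcal S$ is connected, any two of its points are linked by a chain of distinct components in which consecutive members intersect. The resulting path has length $O(\delta^{-m})K_0^2\delta=O(\varepsilon^{-(m-1)/k})$. ∎

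The next lemma is a version of Novikov's construction, put in polynomial form in the manner of [14].

**Lemma A.2** (Discs That Encode Halting). *For $d\ge7$, an algorithm computes from $e$ a polynomial $P_e\in\mathbb Q[z_1,\dots,z_d]$ such that:*

*(i) $P_e(0)<0$, $P_e$ has no critical value in $[0,1]$, and $\mathcal N_e(1)$ is connected and lies in the open unit ball;*

*(ii) for $c\in[0,1]$, the set $\mathcal N_e(c)$ is a disc if $e$ halts and is not simply connected otherwise.*

*Proof.* The algebraic part of Novikov's theorem [12], [13] computes a finite presentation of a group $G_e$ with $H_1(G_e;\mathbb Z)=H_2(G_e;\mathbb Z)=0$, which is trivial exactly when $e$ halts.

The presentation complex has trivial first homology and free second homology. By Hopf's exact sequence, every second homology class is spherical. Attaching 3-cells along a basis gives a finite acyclic 3-complex with fundamental group $G_e$. A simplicial model of it embeds in $\mathbb R^d$ by general position. A smooth regular neighborhood $\mathcal N$ of the image [20] is acyclic and has fundamental group $G_e$. Since the complex has codimension at least three, $\partial\mathcal N$ is connected and has the same fundamental group.

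Translate and scale $\mathcal N$ so that it lies in the open unit ball and contains $0$ in its interior. A collar of $\partial\mathcal N$ gives a smooth function $F$ with $F(0)<0$ and $\mathcal N=\{F\le1/2\}$, with no critical value in $[-1,2]$, and with $\{F\le2\}$ inside the open unit ball. Approximate $F$ in $C^1(B(2))$ by a rational polynomial, and add $(\|z\|^2/2)^n$ with $n$ large. The added term is nonnegative, is $C^1$-small on $B(1)$, and dominates outside $B(2)$.

Thus some rational polynomial $P$ satisfies (i) and the following condition: $\{P\le1\}$ is acyclic, its boundary is connected, and both have fundamental group isomorphic to $G_e$. These properties can be verified in finite time whenever they hold. Isomorphisms of finitely presented groups can be found by enumerating Tietze transformations, and the remaining properties are decidable [17]. Running the verifications in parallel over all rational polynomials therefore finds a suitable $P_e$.

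If $e$ does not halt, then $G_e$ is nontrivial. If $e$ halts, then $\mathcal N_e(1)$ is acyclic and simply connected, hence contractible. A compact contractible smooth manifold of dimension at least six with simply connected boundary is a disc [21, §9]. Finally, by (i), the sets $\mathcal N_e(c)$ with $c\in[0,1]$ are all diffeomorphic. ∎
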